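\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\SAMP}{\textsf{SAMP}}
\newcommand{\EVAL}{\textsf{EVAL}}
\newcommand{\CEVAL}{\textsf{CEVAL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\pmin}{p_{\min}}

\title{Instance-optimal tolerant testing with dual and cumulative dual access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether an unknown distribution $D$ over $[n]$ is $\eps_1$-close to or $\eps_2$-far from a known distribution $D^\ast$. The algorithm receives samples, and may query either the mass function of $D$ (\emph{dual access}) or its cumulative distribution function (\emph{cumulative dual access}). Canonne and Rubinfeld showed that $O(1/(\eps_2-\eps_1)^2)$ queries suffice, and that this is tight in the worst case for dual access. We determine the query complexity in both models, up to absolute constant factors, for \emph{every} $D^\ast$ and \emph{every} $\eps_1<\eps_2$. For example, if $D^\ast$ is uniform and $k=n(1-\eps_2)\ge2$, the complexity is
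\begin{itemize}
\item $\Theta(Q)$ with dual access, where $Q=\min\{n,\ \eps_2(1-\eps_1)/(\eps_2-\eps_1)^2\}$;
\item $\Theta(k\log(1+Q/k))$ with cumulative dual access.
\end{itemize}
This answers their question of whether cumulative queries can help with these problems when nothing is promised about $D$. They save only a constant factor when $\eps_2$ is bounded away from $1$, whatever $D^\ast$ is. As $\eps_2$ approaches $1$, they can reduce the cost of tolerant uniformity testing from $\Theta(n)$ to $\Theta(\log n)$.
\end{abstract}

\section{Introduction}

\subsection{Background}
A model rarely fits data exactly, so a goodness-of-fit test should accept distributions that are close to the model and reject those that are far from it. This is \emph{tolerant} identity testing \cite{PRR06}. From samples alone it is almost as costly as learning: on a domain of size $n$ it takes $\Theta(n/\log n)$ samples for constant distance parameters \cite{VV11}.

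Canonne and Rubinfeld \cite{CR14} showed that the dependence on $n$ disappears if the algorithm can also look up probabilities. Their tester distinguishes total variation distance at most $\eps_1$ from distance at least $\eps_2$ with $O(1/(\eps_2-\eps_1)^2)$ queries. For queries to the mass function, they proved a matching lower bound when the reference distribution is uniform, $n$ is large and $\eps_1$ is near $1/2$. We replace these worst-case bounds with a characterization that is tight for each reference distribution and each pair of thresholds.

\subsection{The model: dual and cumulative dual oracles}
We use the two models of \cite{CR14}. The first was considered earlier in \cite{BDKR05,GMV06}.

\begin{definition}[Access models]
Let $D$ be a distribution over $[n]=\{1,\dots,n\}$. A call to \SAMP{} returns a fresh independent sample from $D$. On input $i\in[n]$, \EVAL{} returns $D(i)$ and \CEVAL{} returns $D(1)+\dots+D(i)$. An algorithm has \emph{dual access} if it can call \SAMP{} and \EVAL{}, and \emph{cumulative dual access} if it can call \SAMP{} and \CEVAL{}. Every call counts as one query.
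\end{definition}

Two \CEVAL{} queries give the mass of any interval, and in particular of any point.

\subsection{Motivation and discussion}
The bound of \cite{CR14} depends only on the gap $\eps_2-\eps_1$. It cannot always be right, since $O(1/\eps_2)$ queries suffice when $\eps_1=0$ \cite{RS09}. It also takes no account of the reference distribution, which the tester knows in full. Both dependencies have been studied closely in the sampling model. Bounds for an individual reference distribution originate with Valiant and Valiant \cite{VV17}; see also \cite{BCG19} and the recent tight result of Zhang \cite{Zhang26} for $\eps_1=0$. Canonne, Jain, Kamath and Li \cite{CJKL22} treat the tolerant problem up to logarithmic factors. We know of no such results for the dual models. In the related model of probability-revealing samples, Onak and Sun \cite{OS18} give bounds that are optimal in the worst case for large supports.

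A second motivation is to compare the two oracles. Canonne and Rubinfeld note that their tolerant lower bound does not cover cumulative queries. They also leave open whether such queries ever give an unconditional improvement for the problems they study; the separation they state concerns entropy, under a promise of near-monotonicity. Caferov, Kaya, O'Donnell and Say \cite{CKOS15} later proved lower bounds for entropy estimation that withstand cumulative queries, by hiding coins inside consecutive intervals of fixed mass. That device readily extends the worst-case $\Omega(1/(\eps_2-\eps_1)^2)$ bound to cumulative dual access, and we do not regard this special case as new.

\subsection{Our results and techniques}\label{sec:results}
Fix a reference distribution $D^\ast$ over $[n]$. We abbreviate it to $p$, and write $p_i=D^\ast(i)$ and $\pmin=\min_i p_i$, which may be zero. No distribution is farther than $1-\pmin$ from $p$, so the problem is vacuous unless $0\le\eps_1<\eps_2\le1-\pmin$. Put
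\[
\gamma=\eps_2-\eps_1,\qquad V=\eps_2(1-\eps_1),\qquad B=1-\eps_2-\pmin,\qquad L(s)=\sum_{i:\,p_i\le s}p_i .
\]

\begin{definition}[Scale, blocks and prices]\label{def:blocks}
The \emph{scale} of the problem is
\[
t=\min\bigl\{s>0:\ s\cdot\min\{V,\ \gamma+L(s)\}\ge\gamma^2\bigr\}.
\]
Partition $[n]$ into nonempty intervals $I_1,\dots,I_K$, called \emph{blocks}, by scanning from left to right and closing the current block as soon as its $p$-mass is at least $t$, or the domain ends. The \emph{price} of a nonempty set $S$ is $\pi(S)=\min_{i\in S}p_i$. Finally, let
\[
E=\#\{i\in[n]: p_i\le B\},\qquad Z=\#\Bigl\{S\subseteq[K]:\ \sum_{j\in S}\pi(I_j)\le B\Bigr\}.
\]
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
For every distribution $D^\ast$ over $[n]$ and all $0\le\eps_1<\eps_2\le1-\pmin$, the query complexity of $(\eps_1,\eps_2)$-tolerant identity testing against $D^\ast$ is
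\[
\Theta\bigl(1+\min\{K,E\}\bigr)\ \text{ with dual access},\qquad
\Theta\bigl(1+\log Z\bigr)\ \text{ with cumulative dual access}.
\]
The implied constants are absolute.
\end{theorem}

Both expressions are easy to evaluate up to constants: $K=\Theta(\sum_i\min\{1,p_i/t\})$, and Lemma~\ref{lem:weights} gives a formula for $\log Z$. Table~\ref{tab:results} lists the consequences for uniformity and closeness. There are three further consequences.
\begin{itemize}
\item If $\eps_2$ is bounded away from $1$, both complexities are $\Theta(K)$. This can be far below $1/\gamma^2$. For $p_i\propto i^{-2}$, $\eps_1=1/4$ and $n$ large, it is $\Theta(\gamma^{-2/3})$.
\item For uniformity with $\eps_1=1-3/n$ and $\eps_2=1-2/n$, the two complexities are $\Theta(n)$ and $\Theta(\log n)$.
\item If the sampling oracle is removed, the same formulas hold with $B$ replaced by $1-\eps_2$ (Theorem~\ref{thm:nosamples}).
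\end{itemize}

\begin{table}[h]\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c||c|c|}\hline
Tolerant problem & Upper bound of \cite{CR14} & Dual & Cumulative dual\\\hline\hline
Identity, each $D^\ast$ & $O(1/\gamma^2)$ & $\Theta(1+\min\{K,E\})$ & $\Theta(1+\log Z)$\\\hline
Uniformity ($k\ge2$) & $O(1/\gamma^2)$ & $\Theta(Q)$ & $\Theta(k\log(1+Q/k))$\\\hline
Closeness of $D_1,D_2$ & $O(1/\gamma^2)$ & $\Theta(Q)$ & $\Theta(Q)$\\\hline
\end{tabular}
\caption{Query complexities, with $Q=\min\{n,V/\gamma^2\}$ and $k=n(1-\eps_2)$.}\label{tab:results}
\end{table}

The dual tester uses a classical survey technique, stratified sampling with probability proportional to size \cite{HH43}. It applies the ratio estimator of \cite{CR14} a constant number of times in each block. The scale $t$ is chosen so that the resulting standard deviation is $O(\gamma)$ near the two thresholds.

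The cumulative tester avoids visiting most blocks. If $D$ exceeds $p$ somewhere in a block, that block contributes at least its price to the overlap $\sum_i\min\{D(i),p_i\}$, and a far distribution has overlap at most $1-\eps_2$. So the blocks that matter satisfy a knapsack constraint. We find them by a weighted binary search, built like the alphabetic codes of Gilbert and Moore \cite{GM59}. Ron and Tsur \cite{RT16} discuss a related tradeoff between searching and sampling, the bound $O(\min\{w\log n,n/w\})$ for approximating the size $w$ of a hidden set with interval queries.

Both lower bounds come from one construction. As in \cite{CR14,CKOS15}, the distance encodes the sum of some hidden bits. In addition, we store each bit at a secret location, chosen among $G$ candidates. Finding it takes about $G$ dual queries or $\log G$ cumulative ones. The main work is to fit an instance of the right size inside an arbitrary $D^\ast$, with distances exactly $\eps_1$ and $\eps_2$.

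\subsection{Organization}
Section~\ref{sec:prelim} collects notation and basic facts. Section~\ref{sec:identity} proves Theorem~\ref{thm:main}, upper bounds first, and then treats testers without samples. Section~\ref{sec:applications} compares the two models and derives the bounds for uniformity and closeness.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base two, and $y_+=\max\{y,0\}$. We use three expressions for the total variation distance:
\begin{equation}\label{eq:tv}
\dtv(D,p)=\sum_i(D(i)-p_i)_+=\sum_i(p_i-D(i))_+=1-\sum_i\min\{D(i),p_i\}.
\end{equation}
We call these sums the \emph{excess}, the \emph{deficit} and the \emph{overlap} of $D$. The same terms apply to their restrictions to a subset of $[n]$, and to nonnegative measures that are not normalized.

\begin{definition}
A distribution $D$ is a \emph{yes-instance} if $\dtv(D,p)\le\eps_1$, and a \emph{no-instance} if $\dtv(D,p)\ge\eps_2$. A \emph{tolerant tester} is a randomized, possibly adaptive algorithm that knows $p,\eps_1,\eps_2$, accepts each yes-instance with probability at least $2/3$, and rejects each no-instance with probability at least $2/3$. Its query complexity is its worst-case number of oracle calls.
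\end{definition}

Write $\alpha=1-\eps_2$, so that the no-instances are the distributions with overlap at most $\alpha=B+\pmin$. Fix an element $i_0$ with $p_{i_0}=\pmin$. Both $p$ (a yes-instance) and the point mass at $i_0$ (a no-instance) are possible inputs, so at least one query is needed. An element or block is \emph{affordable} if its price is at most $B$. An element $i$ is \emph{overloaded} if $D(i)>p_i$.

Since $V-\gamma=\eps_1(1-\eps_2)$ and $\max\{\eps_2,1-\eps_1\}\ge1/2$,
\begin{equation}\label{eq:V}
\gamma\le V\le\min\{\eps_2,1-\eps_1\}\le2V .
\end{equation}
The function of $s$ in Definition~\ref{def:blocks} is nondecreasing and right-continuous, tends to $0$ at $0$, and is at least $\gamma^2$ at $s=\gamma$. So $t$ is well defined. Writing $L^-=\sum_{i:\,p_i<t}p_i$, we have
\begin{equation}\label{eq:t}
t\le\gamma,\qquad tV\ge\gamma^2,\qquad t(\gamma+L(t))\ge\gamma^2,\qquad t\min\{V,L^-\}\le\gamma^2,
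\end{equation}
where the last inequality follows by letting $s$ increase to $t$.

A block is \emph{full} if its $p$-mass is at least $t$. The first block is full, and only the last can fail to be. In each block, the elements other than the last have total mass less than $t$. Hence
\begin{equation}\label{eq:block}
\#\{i\in I_j:p_i\ge t\}\le1\qquad\text{and}\qquad\sum_{i\in I_j:\,p_i\le t}p_i<2t .
\end{equation}
Each block contributes at most $2$ to $\sum_i\min\{1,p_i/t\}$, and each full block contributes at least $1$, so this sum is $\Theta(K)$.

Our lower bounds use the following standard fact about approximate counting (cf.\ \cite{CEG95,NW99}). Appendix~\ref{app:count} gives a proof.

\begin{fact}\label{fact:count}
Let $\eta=1/1200$, and let $m,h$ be positive integers with $h=1$ or $m\ge2h^2$. Suppose an algorithm adaptively reads at most $\eta m$ bits of $x\in\{0,1\}^m$. Then its acceptance probabilities on a uniformly random $x$ of weight $h^2-h$ and on a uniformly random $x$ of weight $h^2$ differ by at most $1/10$.
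\end{fact}

\section{Tolerant identity testing}\label{sec:identity}

\subsection{Upper bound for dual oracles}
We begin with two subroutines that are shared by both testers. The first solves the problem once we know a set of blocks that contains all the excess.

\begin{algorithm}[h]
\caption{\textsc{Test-Excess}}\label{alg:excess}
\begin{algorithmic}
\Require \EVAL{} access, a union $U$ of blocks, and the value $D(U)$
\For{each block $I_j\subseteq U$}
  \State Let $I'_j=\{i\in I_j:p_i<t\}$ and $\ell_j=p(I'_j)$.
  \State Compute the overlap $H_j$ of $D$ on $I_j\setminus I'_j$ exactly.
  \State If $\ell_j=0$, set $Y_j=0$. Otherwise, draw $200$ independent points $i$ from $p$ conditioned on $I'_j$,
  \State \quad and let $Y_j$ be the average of the values $\ell_j\min\{1,D(i)/p_i\}$.
\EndFor
\State Reject if $\widehat X=D(U)-\sum_j(H_j+Y_j)$ is at least $(\eps_1+\eps_2)/2$, and accept otherwise.
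\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:excess}
Algorithm~\ref{alg:excess} makes $O(1)$ queries per block of $U$. It accepts each yes-instance with probability at least $9/10$. It rejects with probability at least $9/10$ each no-instance whose overloaded elements all lie in $U$.
\end{lemma}
\begin{proof}
The query bound follows from \eqref{eq:block}. Let $d=\dtv(D,p)$, and let $o_j$ be the overlap on $I'_j$. Each value averaged in $Y_j$ lies in $[0,\ell_j]$ and has mean $o_j$. Thus $\mathbb E\widehat X$ is the excess on $U$. It is at most $d$, and equals $d$ if $U$ contains all overloaded elements.

Each averaged value has variance at most $o_j(\ell_j-o_j)\le2t\min\{o_j,\ell_j-o_j\}$. By \eqref{eq:tv}, $\sum_jo_j\le1-d$ and $\sum_j(\ell_j-o_j)\le d$. Also $\sum_j\ell_j\le L^-$. Therefore
\[
\operatorname{Var}\widehat X\le\frac{2t}{200}\min\{d,\,1-d,\,L^-\}.
\]
Put $\Delta=|d-(\eps_1+\eps_2)/2|$, which is at least $\gamma/2$ for yes- and no-instances. By \eqref{eq:V},
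\begin{equation}\label{eq:delta}
\min\{d,1-d\}\le\min\{\eps_2,1-\eps_1\}+\Delta\le2V+\Delta .
\end{equation}
Now \eqref{eq:t} gives $\operatorname{Var}\widehat X\le(4\gamma^2+2\gamma\Delta)/200\le\Delta^2/10$. In both cases of the lemma, an error requires $|\widehat X-\mathbb E\widehat X|\ge\Delta$. Chebyshev's inequality completes the proof.
\end{proof}

Call a no-instance \emph{regular} if all its overloaded elements are affordable. The second subroutine deals with the other no-instances. It is the only place where our identity testers call \SAMP{}.

\begin{lemma}\label{lem:screen}
There is a procedure making $O(1)$ dual queries that never rejects a yes-instance, and rejects each no-instance that is not regular with probability at least $9/10$.
\end{lemma}
\begin{proof}
The procedure examines a few elements, and rejects if one of them has $D(i)-p_i\ge\eps_2$. This never happens on a yes-instance.

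Suppose a no-instance has an overloaded element $i$ with $p_i>B$. A second overloaded element would make the overlap at least $p_i+\pmin>\alpha$. So $i$ carries all the excess, and $D(i)-p_i\ge\eps_2$. If $\eps_2\ge1/4$, we examine ten samples, which miss $i$ with probability at most $(3/4)^{10}<1/10$. If $\eps_2<1/4$, then $B>1/4$, because $n\ge2$ and so $\pmin\le1/2$. At most three elements then have $p_i>B$, and we examine all of them.
\end{proof}

\begin{theorem}\label{thm:dualub}
With dual access, there is a tolerant tester making $O(1+\min\{K,E\})$ queries.
\end{theorem}
\begin{proof}
If $K\le E$, run Algorithm~\ref{alg:excess} with $U=[n]$ and $D(U)=1$. Otherwise, run the procedure of Lemma~\ref{lem:screen}. If it does not reject, query all $E$ affordable elements, and reject exactly when the excess on them is at least $\eps_2$. This last step is always correct on yes-instances and on regular no-instances.
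\end{proof}

\begin{remark}\label{rem:eval}
The $O(K)$-query tester with $U=[n]$ is valid for all parameters. It is non-adaptive and uses only \EVAL{}.
\end{remark}

\subsection{Upper bound for cumulative dual oracles}
We first express $\log Z$ in a more convenient form. For an integer $m\ge1$, let $N_m$ be the number of blocks of price at most $B/m$. Call $m$ \emph{admissible} if $N_m\ge m$, and define
\[
\Phi=\max_{m\text{ admissible}}\ m\log\Bigl(1+\frac{N_m}{m}\Bigr).
\]
If no block is affordable, we set $\Phi=0$; in this case $Z=1$. Otherwise $\Phi\ge1$, and we let $M$ be the power of two in $[\Phi,2\Phi)$. For each affordable block $I_j$, put
\[
b_j=\pi(I_j)/B\in[0,1]\quad(\text{with }b_j=0\text{ if }B=0),\qquad w_j=2^{-2Mb_j}.
\]

\begin{lemma}\label{lem:weights}
If some block is affordable, then $\sum_jw_j\le3M$ and $\Phi/2\le\log Z\le14\Phi$.
\end{lemma}
\begin{proof}
Every $m\ge1$, admissible or not, satisfies $N_m\le m2^{M/m}$. The blocks with $b_j\le1/M$ therefore have total weight at most $N_M\le2M$. For each power of two $m$ with $1\le m<M$, the blocks with $1/(2m)<b_j\le1/m$ have total weight at most $N_m2^{-M/m}\le m$. Summing gives the first claim.

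A set $S$ counted by $Z$ consists of affordable blocks and has $\sum_{j\in S}b_j\le1$, so $\prod_{j\in S}w_j\ge2^{-2M}$. Hence
\[
Z\le2^{2M}\prod_j(1+w_j)\le2^{2M}e^{3M}\le2^{7M}\le2^{14\Phi}.
\]
Conversely, let $m$ be admissible, and form $m$ disjoint groups of $\lfloor N_m/m\rfloor$ blocks of price at most $B/m$. Any choice of at most one block per group is counted by $Z$. So $Z\ge(1+\lfloor N_m/m\rfloor)^m\ge(1+N_m/m)^{m/2}$.
\end{proof}

\begin{theorem}\label{thm:cumub}
With cumulative dual access, there is a tolerant tester making $O(1+\log Z)$ queries.
\end{theorem}
\begin{proof}
First run the procedure of Lemma~\ref{lem:screen}. It remains to distinguish yes-instances from regular no-instances. If no element is affordable, there are no regular no-instances, and we accept. Otherwise $\pmin\le B$, so every no-instance has overlap at most $\alpha\le2B$.

Assign to each affordable block $I_j$ the point
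\[
y_j=\frac{w_j}2+\sum_{j'<j,\ I_{j'}\text{ affordable}}w_{j'}\ \in[0,3M).
\]
A \emph{node} of depth $e\ge0$ is a dyadic interval $J=[a2^{-e},(a+1)2^{-e})\subseteq[0,3M)$ that contains at least one $y_j$. Its \emph{span} $S_J$ is the smallest interval of $[n]$ containing all the blocks with $y_j\in J$. Its \emph{children} are those of its two halves that are nodes. The $y_j$ are increasing, so disjoint nodes have disjoint spans. Any other block inside $S_J$ is unaffordable, so
\begin{equation}\label{eq:span}
\pi(S_J)=B\cdot b(J),\qquad\text{where }b(J)=\min\{b_j:y_j\in J\}.
\end{equation}
The tester continues with Algorithm~\ref{alg:search}.

\begin{algorithm}[h]
\caption{\textsc{Search-and-Test}}\label{alg:search}
\begin{algorithmic}
\State Put all nodes of depth $0$ in a queue.
\While{the queue is not empty}
  \State Remove a node $J$, and obtain $D(S_J)$ from \CEVAL{}.
  \If{$D(S_J)\le\pi(S_J)$} discard $J$.
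  \ElsIf{$J$ contains exactly one point $y_j$} \emph{mark} the block $I_j=S_J$.
  \Else{} \emph{split} $J$ by adding its children to the queue.
  \EndIf
  \State If more than $13M$ nodes have been split, stop and accept.
\EndWhile
\State Run \textsc{Test-Excess} on the union $U$ of the marked blocks.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.} The algorithm visits $O(M)$ nodes and marks $O(M)$ blocks, whose masses under $D$ it has learned. By Lemmas~\ref{lem:excess} and~\ref{lem:weights}, it makes $O(\log Z)$ queries and accepts each yes-instance with probability at least $9/10$.

Let $D$ be a regular no-instance. The span of a discarded node has no overloaded element. So if the search does not stop early, $U$ contains all overloaded elements, and we reject with probability at least $9/10$. It suffices to show that the search, run without the stopping rule, splits at most $13M$ nodes. This search is finite because the $y_j$ are distinct.

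Let $J$ be a split node of depth $e$. Each $y_j\in J$ shares $J$ with another point, which is at distance more than $w_j/2$ from it. Hence $w_j/2<2^{-e}$ for every such $j$, that is,
\begin{equation}\label{eq:depth}
e-1<2M\,b(J).
\end{equation}
Moreover, the overlap on $S_J$ is at least $\pi(S_J)$. This is clear if $S_J$ has an overloaded element. If it has none, the overlap equals $D(S_J)$, which exceeds $\pi(S_J)$ because $J$ was not discarded.

Call a split node \emph{terminal} if none of its children is split. Terminal nodes have disjoint spans and the total overlap is at most $2B$, so \eqref{eq:span} gives $\sum_{J\text{ terminal}}b(J)\le2$. (If $B=0$, this sum is zero.) Every split node contains a terminal node, and a terminal node of depth $e$ is contained in $(e-1)_+$ nodes of depth at least $2$. By \eqref{eq:depth}, at most $4M$ nodes of depth at least $2$ are split. There are at most $9M$ nodes of depth $0$ or $1$, for a total of $13M$.
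\end{proof}

\subsection{Lower bounds}
We first bound the cost of finding hidden locations. We then turn any suitable arrangement of subsets of $[n]$, called a \emph{layout}, into a hard family of distributions. Finally, we show that every $p$ has layouts that match the upper bounds.

\subsubsection{Hiding bits at secret locations}
Consider the following game. Secrets $a_1,\dots,a_m$ are independent and uniform in $[G]$, and $\mu_1,\dots,\mu_m\ge0$ are fixed numbers with sum at most $1/G$. A player has two kinds of moves.
\begin{itemize}
\item A \emph{test} $(g,j)$. In the \emph{equality game}, the player learns whether $a_g=j$. In the \emph{comparison game}, it learns which of $a_g<j$, $a_g=j$, $a_g>j$ holds.
\item A \emph{draw}. The player receives $(g,a_g)$ with probability $\mu_g$ for each $g$, and nothing with the remaining probability.
\end{itemize}
An index $g$ is \emph{exposed} once a draw returns it or a test on it finds equality. Let $f(G)=G$ in the equality game, and $f(G)=\log(1+G)$ in the comparison game.

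\begin{lemma}\label{lem:game}
A player making at most $q$ moves exposes at most $4q/f(G)$ indices in expectation.
\end{lemma}
\begin{proof}
This is immediate for $G=1$, so let $G\ge2$. Given the history, the secrets are independent, and $a_g$ is uniform on the set $S_g$ of values consistent with the answers.

In the equality game, use the potential $\sum_g(G-|S_g|)$. A test on $g$ increases it by at most $2(|S_g|-1)/|S_g|\le2$ in expectation, and a draw by at most $G\sum_g\mu_g\le1$. In the comparison game, use $\sum_g\log(G/|S_g|)$. A test increases it in expectation by the entropy of the answer, which is at most $\log3$, and a draw by at most $(\log G)/G\le1$.

In both games, the final potential has expectation at most $2q$. An exposed index contributes $G-1$ or $\log G$ respectively, which is at least $f(G)/2$.
\end{proof}

\begin{definition}[Layout]\label{def:layout}
For positive integers $m,G,h$, an \emph{$(m,G,h)$-layout} is a family of disjoint nonempty \emph{cells} $C_{g,j}\subseteq[n]\setminus\{i_0\}$, for $g\in[m]$ and $j\in[G]$, of total $p$-mass at most $1/4$. The cells with first index $g$ form \emph{row} $g$. Writing $c_g=\max_j\pi(C_{g,j})$, we require:
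\begin{enumerate}
\item[(a)] $p(C_{g,j})\ge c_g+\gamma/h$ for all $g,j$;
\item[(b)] $h=1$ or $m\ge2h^2$;
\item[(c)] if $\eps_2\ge1/2$, then $\sum_gc_g+\gamma(h-1)\le B$; if $\eps_2<1/2$, then $G=1$ and $\gamma h\le\eps_2$.
\end{enumerate}
The layout is \emph{ordered} if, in the lexicographic order of $(g,j)$, each cell lies entirely to the left of the next. Cells need not be intervals.
\end{definition}

\begin{lemma}\label{lem:layout}
If an $(m,G,h)$-layout exists, every tolerant tester with dual access makes $\Omega(mG)$ queries. If the layout is ordered, every tolerant tester with cumulative dual access makes $\Omega(m\log(1+G))$ queries.
\end{lemma}
\begin{proof}
Put $s=\gamma/h$, and let $R$ be the complement of the union of the cells. Then $i_0\in R$, $p(R)\ge3/4$ and $\pmin\le1/4$.

\paragraph{Construction.} For $a\in[G]^m$ and $x\in\{0,1\}^m$ we define a distribution
\[
D_{a,x}=\rho+\sum_{g=1}^m\nu_{g,a_g,x_g}.
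\]
Here $\rho$ is a fixed measure on $R$, and $\nu_{g,j,b}$ is a measure on $C_{g,j}$ whose total mass $\mu_g$ depends on neither $j$ nor $b$. Below, $C=C_{g,j}$, and $z$ is an element of $C$ with $p_z=\pi(C)$.

\emph{Case $\eps_2\ge1/2$.} Let $\nu_{g,j,b}$ put mass $p_z+(1-b)s$ on $z$, and spread mass $c_g-p_z+bs$ over $C\setminus\{z\}$ without exceeding $p$ at any point. This is possible by (a). The measure has total mass $\mu_g=c_g+s$ and overlap $c_g+bs$. Summing (a) over all cells gives $\sum_g\mu_g\le1/(4G)$.

We take $\rho$ to have mass $1-\sum_g\mu_g\ge3/4$ and overlap $\alpha-\sum_gc_g-\gamma(h-1)$. By (c), this target overlap lies in $[\pmin,1/2]$. Putting all the mass on $i_0$ gives overlap $\pmin$, and spreading it over $R$ in proportion to $p$ gives overlap at least $3/4$. By continuity, some mixture of the two meets the target. The overlap of $D_{a,x}$ is then $\alpha+s(|x|-h^2+h)$. So its distance from $p$ is $\eps_2$ when $|x|=h^2-h$, and $\eps_1$ when $|x|=h^2$.

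\emph{Case $\eps_2<1/2$.} Here $G=1$. Let $\nu_{g,1,0}$ be the restriction of $p$ to $C$. Obtain $\nu_{g,1,1}$ from it by moving mass $s$ from $C\setminus\{z\}$ to $z$, as (a) allows. Then $\mu_g=p(C)$, so again $\sum_g\mu_g\le1/(4G)$, and the deficit on $C$ is $bs$.

We take $\rho$ to have mass $p(R)$ and deficit $\eps_2-\gamma h\in[0,1/2)$ on $R$. It exists by continuity: the restriction of $p$ has deficit $0$, and putting all the mass on $i_0$ gives deficit $p(R)-\pmin\ge1/2$. The distance of $D_{a,x}$ from $p$ is then $\eps_2$ when $|x|=h^2$, and $\eps_1$ when $|x|=h^2-h$.

\paragraph{Reduction.} Given a $q$-query tester and access to the bits of $x$, choose $a$ uniformly and run the tester on $D_{a,x}$. We answer each query with at most one move of the game, and we read $x_g$ only when $g$ is exposed.
\begin{itemize}
\item \SAMP: make a draw. If it returns $(g,a_g)$, output a sample from $\nu_{g,a_g,x_g}$, normalized. Otherwise output a sample from $\rho$, normalized.
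\item \EVAL{} at $i$ (equality game): if $i\in R$, return $\rho(i)$. If $i\in C_{g,j}$, test $(g,j)$. Return $\nu_{g,j,x_g}(i)$ if $a_g=j$, and $0$ otherwise.
\item \CEVAL{} at $i$ (comparison game, ordered layout): the contribution of $\rho$ is known. A row contained in $[i]$ contributes $\mu_g$, and a row disjoint from $[i]$ contributes $0$. At most one row $g$ remains. Test $(g,j)$, where $C_{g,j}$ is its last cell that meets $[i]$. The row contributes $\mu_g$ if $a_g<j$, contributes $0$ if $a_g>j$, and contributes $\nu_{g,j,x_g}([i])$ if $a_g=j$.
\end{itemize}
The simulation is exact, so its acceptance probabilities for the two weights of $x$ differ by at least $1/3$. Suppose that $q\le\eta mf(G)/40$, and abort whenever a read would bring the number of bits read above $\eta m$. For each fixed $x$ the simulation is a player in the game. By Lemma~\ref{lem:game} and Markov's inequality, it aborts with probability at most $1/10$. The acceptance probabilities still differ by at least $1/3-2/10>1/10$. In view of (b), this contradicts Fact~\ref{fact:count}.
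\end{proof}

\subsubsection{Finding layouts}
Fix the constant $A=1000$. The next lemma supplies the cells, and the one after it supplies the parameter $h$.

\begin{lemma}\label{lem:cells}
Let $r\ge1$ be an integer, and let $\mathcal F$ be a family of at least $25Ar$ blocks. There are $r$ sets, each the union of $3A$ full blocks of $\mathcal F$, that avoid $i_0$, have total $p$-mass at most $1/8$, and each lie entirely to the left of the next. Each such set $C$ satisfies $p(C)\ge\pi(C)+2At$.
\end{lemma}
\begin{proof}
Remove $I_K$ and the block containing $i_0$ from $\mathcal F$, if present. At least $24Ar$ blocks remain, all full. The $3Ar$ lightest of them have total mass at most $1/8$. List these from left to right and cut the list into runs of length $3A$. In each resulting set $C$, one block has mass at least $\pi(C)$, and the other $3A-1$ have mass at least $t$ each.
\end{proof}

\begin{lemma}\label{lem:h}
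For $u\ge t$, let $h=h(u)=\max\{1,\lfloor\gamma/(Au)\rfloor\}$. Then $\gamma/h\le2Au$. If $h\ge2$, the following hold for the integer $\kappa=A^2h^2/4$:
\begin{enumerate}
\item[(i)] at least $\kappa$ blocks have price at most $t$;
\item[(ii)] $u\le B/\kappa$;
\item[(iii)] $\gamma h\le\min\{\eps_2,\,2B/A\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim holds because $\max\{1,\lfloor y\rfloor\}\ge y/2$. Let $h\ge2$, so that $Ahu\le\gamma$ and in particular $t\le\gamma/2$. By \eqref{eq:t}, $L(t)\ge\gamma^2/(2t)\ge2\kappa t$. By \eqref{eq:block}, each block contributes less than $2t$ to $L(t)$. This proves (i).

Next, $\gamma^2\le tV\le uV$ gives
\[
\gamma h\le\frac{\gamma^2}{Au}\le\frac VA,\qquad u\le\frac{\gamma^2}{A^2h^2u}\le\frac{V}{4\kappa}.
\]
By (i), $\pmin\le t\le\gamma$. Hence $B=(1-\eps_1)-\gamma-\pmin\ge V-2\gamma\ge V/2$. Thus $V\le\min\{\eps_2,2B\}$, and (ii) and (iii) follow.
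\end{proof}

Since one query is always needed, in the next three proofs we may assume that the claimed bound exceeds any given absolute constant.

\begin{theorem}[Lower bound for $\eps_2<1/2$]\label{thm:small}
If $\eps_2<1/2$, every tolerant tester makes $\Omega(K)$ queries, in either model.
\end{theorem}
\begin{proof}
Let $m=\lfloor K/(25A)\rfloor\ge K/(50A)$, $G=1$ and $h=h(t)$. Apply Lemma~\ref{lem:cells} to the family of all blocks to get $m$ ordered cells. Condition (a) holds because $\gamma/h\le2At$. If $h=1$, then (b) and (c) are immediate. If $h\ge2$, Lemma~\ref{lem:h} gives $m\ge\kappa/(50A)\ge2h^2$ and $\gamma h\le\eps_2$. Now apply Lemma~\ref{lem:layout}.
\end{proof}

\begin{theorem}[Lower bound for dual oracles]\label{thm:duallb}
With dual access, every tolerant tester makes $\Omega(\min\{K,E\})$ queries.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:small}, we may assume $\eps_2\ge1/2$. Let $T=\min\{K,E\}$ and $r=\lfloor T/(26A)\rfloor\ge T/(52A)$. Call the $r$ lightest elements of $[n]\setminus\{i_0\}$ \emph{sinks}, and let $c$ be the largest $p$-mass of a sink. Since $r+1\le E$, we have $c\le B$. The sinks have total mass at most $r/(n-1)\le1/8$.

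At least $K-r\ge25Ar$ blocks contain no sink. Apply Lemma~\ref{lem:cells} to them, and add a different sink to each of the $r$ resulting sets. This gives $r$ disjoint cells of price at most $c$ and total mass at most $1/4$. Put $u=\max\{t,c\}$ and $h=h(u)$. Each block used is full and avoids $i_0$ and the sinks, so its mass is at least $u$. Each cell therefore has mass at least $3Au\ge c+\gamma/h$, and (a) holds however the cells are arranged in rows.

If $h=1$, take $m=1$. Then (b) holds, and (c) follows from $c\le B$. If $h\ge2$, take $m=2h^2$. By Lemma~\ref{lem:h}, at least $\kappa$ blocks have price at most $t\le B$. So $T\ge\kappa$ and $r\ge\kappa/(52A)\ge m$. Condition (c) holds because
\[
mc+\gamma h\le\frac{2h^2B}{\kappa}+\frac{2B}A\le B.
\]
In both cases, take $G=\lfloor r/m\rfloor$ and drop the unused cells. Lemma~\ref{lem:layout} gives the bound $\Omega(mG)=\Omega(T)$.
\end{proof}

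\begin{theorem}[Lower bound for cumulative dual oracles]\label{thm:cumlb}
With cumulative dual access, every tolerant tester makes $\Omega(\log Z)$ queries.
\end{theorem}
\begin{proof}
Since $\log Z\le K$, we may again assume $\eps_2\ge1/2$. By Lemma~\ref{lem:weights}, it suffices to prove the bound $\Omega(\Phi)$. Let $m_0$ be the largest admissible integer, let $m_*$ be an admissible integer attaining $\Phi$, and put $\lambda=N_{m_*}/m_*$. Thus $\Phi=m_*\log(1+\lambda)$.

\paragraph{Case $\lambda\le100A$.} Here $\Phi=O(m_0)$. Let $m=\lfloor m_0/(25A)\rfloor\ge m_0/(50A)$, $G=1$ and $h=h(t)$. At least $m_0$ blocks have price at most $B/m_0$, and Lemma~\ref{lem:cells} forms $m$ ordered cells from them. These cells satisfy (a), and $\sum_gc_g\le B/(25A)$. If $h=1$, then (b) and (c) follow.

If $h\ge2$, Lemma~\ref{lem:h} shows that at least $\kappa$ blocks have price at most $t\le B/\kappa$. So $\kappa$ is admissible, and $m\ge\kappa/(50A)\ge2h^2$. Also $\sum_gc_g+\gamma h\le B/(25A)+2B/A\le B$. In both cases, Lemma~\ref{lem:layout} gives the bound $\Omega(m)=\Omega(\Phi)$.

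\paragraph{Case $\lambda>100A$.} We claim that $N_{2m_*}<N_{m_*}/2$. Otherwise $2m_*$ would be admissible, and
\[
\Phi\ge2m_*\log(1+\lambda/4)>m_*\log(1+\lambda)=\Phi,
\]
since $(1+\lambda/4)^2>1+\lambda$ for $\lambda>8$. So the family $\mathcal F$ of blocks with price in $(B/(2m_*),\,B/m_*]$ has more than $\lambda m_*/2$ members. In particular, $B>0$. Set
\[
m=\lceil m_*/2\rceil,\qquad G=\lfloor\lambda/(50A)\rfloor,\qquad u=\max\{t,\,B/(2m_*)\},\qquad h=h(u).
\]
As $25AmG\le\lambda m_*/2$, Lemma~\ref{lem:cells} forms $mG$ ordered cells from $\mathcal F$. We arrange them in $m$ consecutive rows. Each full block of $\mathcal F$ has mass at least $u$, and $c_g\le B/m_*\le2u$. So each cell has mass at least $3Au\ge c_g+\gamma/h$, which is (a).

If $h=1$, then (b) holds, and (c) follows from $\sum_gc_g\le mB/m_*\le B$. If $h\ge2$, then $B/(2m_*)\le u\le B/\kappa$, so $m_*\ge\kappa/2$. Hence $2h^2\le\kappa/4\le m\le2m_*/3$, and $\sum_gc_g+\gamma h\le2B/3+2B/A\le B$. So (b) and (c) hold in this case too.

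Lemma~\ref{lem:layout} gives the bound $\Omega(m\log(1+G))$. This is $\Omega(\Phi)$, because $G\ge1$ and $\lambda\le50A(1+G)$.
\end{proof}

Theorems~\ref{thm:dualub}, \ref{thm:cumub}, \ref{thm:duallb} and~\ref{thm:cumlb} together prove Theorem~\ref{thm:main}.

\subsection{Testing without samples}
Define $E',Z',N'_m,\Phi'$ in the same way as $E,Z,N_m,\Phi$, with the same blocks but with $\alpha$ in place of $B$. Lemma~\ref{lem:weights} holds for any budget, so $\log Z'=\Theta(\Phi')$.

\begin{theorem}\label{thm:nosamples}
In the setting of Theorem~\ref{thm:main}, the query complexity is $\Theta(1+\min\{K,E'\})$ with \EVAL{} alone, and $\Theta(1+\log Z')$ with \CEVAL{} alone.
\end{theorem}
\begin{proof}
Every overloaded element of a no-instance has $p_i\le\alpha$. So with budget $\alpha$, all no-instances are regular and have overlap at most the budget. The testers of Theorems~\ref{thm:dualub} and~\ref{thm:cumub} then work without Lemma~\ref{lem:screen}, which proves the upper bounds.

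For the lower bounds, suppose there are $G$ disjoint sets, each of price at most $\alpha$ and mass at least $\alpha+\gamma$. Choose one of them, $C$, uniformly at random. The point mass at a lightest element of $C$ is a no-instance, and $p$ conditioned on $C$ is a yes-instance. Simulate queries as in Lemma~\ref{lem:layout}, with one row and no draws. The answers for the two instances agree until the row is exposed. By Lemma~\ref{lem:game}, $\Omega(G)$ \EVAL{} queries are needed, and if the sets are ordered, $\Omega(\log(1+G))$ \CEVAL{} queries are needed.

Call $i$ \emph{borderline} if $B<p_i\le\alpha$. Then $p_i>\alpha-\pmin\ge\alpha-p_i$, so $p_i>\alpha/2$. If $\gamma\le\alpha$, each borderline element thus has mass at least $(\alpha+\gamma)/4$. If $\gamma>\alpha$, each full block has mass at least $t\ge\gamma^2/(\alpha+\gamma)\ge(\alpha+\gamma)/4$.

\paragraph{Point queries.} If $E\ge E'/2$, use Theorem~\ref{thm:duallb}. Otherwise there are at least $E'/2$ borderline elements. If $\gamma\le\alpha$, group them in fours. If $\gamma>\alpha$, take $G=\lfloor(\min\{K,E'\}-1)/5\rfloor$ elements of mass at most $\alpha$. At least $4G$ full blocks avoid them, and we add four such blocks to each. Either way we get the required sets.

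\paragraph{Cumulative queries.} Suppose $\Phi'$ is attained at some $m\ge2$. Then $\pmin\le\alpha/2$, so $B/\lfloor m/2\rfloor\ge\alpha/m$ and $N_{\lfloor m/2\rfloor}\ge N'_m$. Thus $\Phi\ge\Phi'/3$, and Theorem~\ref{thm:cumlb} suffices. Otherwise $\Phi'=\log(1+N'_1)$. If $N_1\ge N'_1/2$, then $\Phi\ge\Phi'-1$, and the same theorem suffices. In the remaining case, at least $N'_1/2-1$ full blocks contain a borderline element. Each has mass at least $(\alpha+\gamma)/4$, and grouping them in fours from left to right gives the required ordered sets.
\end{proof}

\section{Uniformity, closeness, and the power of cumulative queries}\label{sec:applications}

\subsection{When the two models agree}

\begin{corollary}\label{cor:agree}
In the setting of Theorem~\ref{thm:main}, both query complexities are $O(K)$ and $\Omega((1-\eps_2)K)$. In particular, if $\eps_2$ is bounded away from $1$, the non-adaptive \EVAL{} tester of Remark~\ref{rem:eval} is optimal up to a constant factor, even among adaptive testers with cumulative dual access.
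\end{corollary}
\begin{proof}
Only the lower bound needs an argument. If $\pmin>\alpha/2$, then $\alpha K\le\alpha n<2$. Otherwise $B\ge\alpha/2$. The prices of the blocks sum to at most $1$, so the $\lfloor BK\rfloor$ cheapest have total price at most $B$. Every subset of them is counted by $Z$, and hence $1+\log Z\ge BK\ge\alpha K/2$.
\end{proof}

\begin{remark}
Let $p_i\propto i^{-a}$ for a fixed $a>1$, with $n$ large enough in terms of $\gamma$. Then $L(s)=\Theta(s^{1-1/a})$ for $\gamma^2\le s\le1$, and $K=\Theta(t^{-1/a})$. For $\eps_1=1/4$ and $\gamma\le1/4$, we get $t=\Theta(\gamma^{2a/(2a-1)})$, so the complexity is $\Theta(\gamma^{-2/(2a-1)})$. For $\eps_1=0$ and $\eps_2=\eps\le1/2$, we get $t=\eps$, so the complexity is $\Theta(\eps^{-1/a})$. This is below the worst-case $\Theta(1/\eps)$ of \cite{RS09,CR14}.
\end{remark}

\subsection{Uniformity: an exponential separation}
Recall that $Q=\min\{n,V/\gamma^2\}$, and note that $Q\ge1$.

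\begin{theorem}\label{thm:uniform}
Let $k=n(1-\eps_2)$. If $k\ge2$, tolerant uniformity testing has query complexity $\Theta(Q)$ with dual access and $\Theta(k\log(1+Q/k))$ with cumulative dual access. If $1\le k<2$, both complexities are $\Theta(1)$.
\end{theorem}
\begin{proof}
If $\gamma<1/n$, then $t<1/n$ and $V/\gamma^2\ge1/\gamma>n$, so $K=n=Q$. If $\gamma\ge1/n$, Definition~\ref{def:blocks} gives $t=\max\{1/n,\gamma^2/V\}$, so $K=\Theta(1/t)=\Theta(Q)$.

Every price is $1/n$, and $B=(k-1)/n$. If $k<2$, then $E=0$ and $Z=1$. If $k\ge2$, then $E=n$, which gives the dual bound. In this case, the admissible integers are those up to $\min\{K,\lfloor k-1\rfloor\}$, and each has $N_m=K$. The function $m\log(1+K/m)$ is increasing in $m$, and is $\Theta(K)$ for $m\ge K$. Since $k/3\le\lfloor k-1\rfloor\le k$, we obtain $\Phi=\Theta(k\log(1+Q/k))$.
\end{proof}

\begin{corollary}
For $2\le k\le n/2$, testing uniformity with $\eps_1=1-2k/n$ and $\eps_2=1-k/n$ takes $\Theta(n/k)$ dual queries and $\Theta(k\log(1+n/k^2))$ cumulative dual queries. For constant $k$, these are $\Theta(n)$ and $\Theta(\log n)$.
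\end{corollary}

This separation makes no assumption on $D$. By Corollary~\ref{cor:agree}, any unbounded separation for identity testing must have $\eps_2\to1$.

\subsection{Closeness of two unknown distributions}
When both distributions are unknown, the two models agree for all parameters.

\begin{theorem}
Let $n\ge2$ and $0\le\eps_1<\eps_2\le1$. Given access to two distributions $D_1,D_2$ over $[n]$, distinguishing $\dtv(D_1,D_2)\le\eps_1$ from $\dtv(D_1,D_2)\ge\eps_2$ has query complexity $\Theta(Q)$ in both models.
\end{theorem}
\begin{proof}
Both distributions can be read with $2n$ queries. For the bound $O(V/\gamma^2)$, we use the estimator of \cite{CR14} and keep track of its variance. For $i\sim D_1$, the variable $(1-D_2(i)/D_1(i))_+$ lies in $[0,1]$ and has mean $d=\dtv(D_1,D_2)$. By \eqref{eq:delta}, its variance is at most $d(1-d)\le2V+\Delta$, where $\Delta=|d-(\eps_1+\eps_2)/2|\ge\gamma/2$. Comparing the average of $r$ independent copies with $(\eps_1+\eps_2)/2$ therefore errs with probability at most
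\[
\frac{2V+\Delta}{r\Delta^2}\le\frac{10V}{r\gamma^2},
\]
and $r=\lceil30V/\gamma^2\rceil$ suffices.

For the lower bound, fix $D_2=p$ to be uniform on the even elements of $[n]$. Then $\pmin=0$, so Theorem~\ref{thm:main} applies for all $\eps_2\le1$. The computation in Theorem~\ref{thm:uniform}, with $\lfloor n/2\rfloor$ in place of $n$, gives $K=\Theta(Q)$. Every block starts at an odd element, so it has price $0$. Hence $Z=2^K$, and $\Omega(Q)$ queries are needed even with cumulative dual access.
\end{proof}

\appendix
\section{Approximate counting}\label{app:count}
\begin{proof}[Proof of Fact~\ref{fact:count}]
If $m=1$, no bit is read. So assume $m\ge2h^2$. We may fix the algorithm's coins and assume that it reads exactly $\ell=\lfloor\eta m\rfloor\le m/4$ distinct bits. Its output is determined by the sequence of values read. By symmetry, this sequence is distributed as a sample without replacement. Let $P$ and $P'$ be its laws for weights $h^2-h$ and $h^2$ respectively.

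Suppose that $j<\ell$ bits have been read, and $a\le h^2-h$ of them are ones. The next bit is a one with probability $v=(h^2-h-a)/(m-j)$ under $P$, and $v'=(h^2-a)/(m-j)$ under $P'$. The relative entropy of this step, in nats, is at most the $\chi^2$-divergence
\[
\frac{(v-v')^2}{v'(1-v')}=\frac{h^2}{(h^2-a)(m-j-h^2+a)}\le\frac4m\cdot\frac{h^2}{h^2-a}.
\]
Under $P$, the variable $a$ is hypergeometric, with mean and variance at most $h^2/4$. By Chebyshev's inequality, $\Pr[a>h^2/2]\le4/h^2$. Since $h^2-a\ge h$ always,
\[
\mathbb E_P\Bigl[\frac{h^2}{h^2-a}\Bigr]\le2+h\cdot\frac4{h^2}\le6 .
\]
The chain rule gives $\mathrm{KL}(P\,\|\,P')\le24\ell/m\le1/50$. Pinsker's inequality then gives $\dtv(P,P')\le1/10$.
\end{proof}

\end{document}
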